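# One Coupling for Linear Regression under Missing Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Diakonikolas, Kane, Lee and Pittas proved lower bounds for Gaussian linear regression when an adversary may erase an $\eta$-fraction of each coordinate. Their theorem has four parameter regimes, and their proof builds a coupling for each. We give a short, self-contained proof in which all four bounds are read off from one inequality. The idea is to view the label as one component of an isotropic two-dimensional label. Rotating that label changes the regressor, but it only translates the conditional law of the covariates. The proof has explicit constants and covers every dimension $d\ge2$.

## 1 Introduction

We consider linear regression on a dataset from which an adversary has removed some entries. Even a small budget in each column lets the adversary damage every row. Moreover, the removals may depend on the data, so the resulting error need not disappear as the sample grows. We use the model of Diakonikolas, Diakonikolas, Kane, Lee and Pittas [DDKLP26].

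**Definition 1.1 (Regression model).** Fix $\sigma\ge0$. For $\beta\in\mathbb R^d$, let $P_\beta$ be the law of $(X,y)$, where $y=\beta^\top X+\xi$ with independent $X\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,\sigma^2)$.

**Definition 1.2 (Coordinate-wise erasures).** Arrange $n$ independent samples from $P_\beta$ as the rows of an $n\times(d+1)$ table. An *$\eta$-adversary* sees the table and overwrites at most $\eta n$ entries of each column with $\perp$. The estimator receives the resulting table.

Liu, Park, Rekatsinas and Tzamos [LPRT21] studied such adversaries for mean estimation and related their power to couplings under which each coordinate rarely disagrees. For regression, [DDKLP26] used couplings of this kind to determine the optimal error, up to constants, for nearly all parameter values. That error has different forms in different regimes, and their constructions grow more involved from one regime to the next. This raises a question:

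> *Can one construction account for all the regimes?*

### 1.1 Our Results

We show that it can. The following is the main theorem of [DDKLP26] (Theorem 1.5 there), with explicit constants.

**Theorem 1.3 (Lower bounds).** *Let $d\ge2$, $n\ge1$, $\eta\in[0,1]$, $\sigma,b\ge0$ and $c\in(0,1)$. Let $\hat\beta$ be any estimator, which may know $\eta,\sigma,b$. There exist $\beta\in\mathbb R^d$ with $\|\beta\|=b$ and a deterministic $\eta$-adversary that erases no labels such that, with probability at least $\frac12-\frac d2e^{-c^2\eta n/72}$, all of the following hold.*

- **(a)** *If $b\le\sigma$, then $\|\hat\beta-\beta\|\ge\frac18\min(b,\ \eta\sqrt d\,\sigma)$.*
- **(b)** *If $\eta\ge7/\sqrt d$, then $\|\hat\beta-\beta\|\ge b$.*
- **(c)** *If $(2+c)/d\le\eta\le7/\sqrt d$, then $\|\hat\beta-\beta\|\ge\frac c{12}\eta\sqrt d\,b$.*
- **(d)** *If $\eta\le1/d$, then $\|\hat\beta-\beta\|\ge\frac18\min(\eta d\sigma,\ \eta\sqrt d\,b)$.*

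*If part (c) is omitted, the probability is at least $\frac12-\frac d2e^{-\eta n/8}$.*

The original statement does not exclude $d=1$, but it must be excluded. In that dimension (b) and (c) are vacuous, while (a) and (d) are false (Appendix A.1).

Each part of the theorem follows by choosing $\delta$ in the next result. Throughout, $\tau=\sqrt{b^2+\sigma^2}$ is the standard deviation of the label.

**Theorem 1.4 (One coupling).** *Let $d\ge2$, $\sigma\ge0$ and $0<\delta\le2b$. There exist $\beta,\beta'\in\mathbb R^d$ of norm $b$ with $\|\beta-\beta'\|=\delta$, and a coupling of $(X,y)\sim P_\beta$ with $(X',y')\sim P_{\beta'}$, such that $y=y'$ and*

$$
\mathbb P[X_j\ne X'_j]\ \le\ p(\delta):=\frac{\delta}{\tau\sqrt d}+\frac1d\min\Big(\frac\delta\sigma,\,2\Big)\qquad\text{for every }j\in[d].
$$

*Here $\delta/0=\infty$.*

As a by-product, Appendix A.2 extends part (c) down to $\eta\ge(1+c)/d$. The main proof does not use that extension.

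### 1.2 Overview of Techniques

**A two-dimensional label.** We attach to $X$ an auxiliary label $Y=A^\top X+\text{noise}\in\mathbb R^2$, chosen so that $Y$ is isotropic. For every unit vector $u$, the component $u^\top Y$ is an ordinary label with regressor $Au$. Rotating $u$ and $Y$ together changes the regressor. It preserves both the value $u^\top Y$ and the law of $Y$.

The conditional covariance of $X$ given $Y$ does not depend on $Y$. So the conditional law of $X$ only has to be translated, and this can be done one coordinate at a time.

**Small noise.** Translation is expensive when $Y$ has little noise. In that case we give up two random covariates and count them as noise. This costs $2/d$ per coordinate, and the same lemma applies to the remaining covariates.

**Borrowed and new ingredients.** The reduction to couplings is Le Cam's two-point method [LeC73], as used in [LPRT21, DDKLP26]. Translating one coordinate at a time is the hybrid argument of [DDKLP26, Lemma 2.2], which builds on [LPRT21]. Counting a covariate as noise is the idea of [DDKLP26, Lemma 3.1]. We prove all that we need of these.

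The new step is the rotation of an auxiliary label. It replaces the four separate constructions in Theorems C.1, D.1, D.3 and D.5 of that paper.

### 1.3 Preliminaries

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm, $\succeq$ for the positive semidefinite order, and $\varphi$ for the standard normal density. We use three standard facts about Gaussians.

- If $(X,Y)$ is centered Gaussian and $\operatorname{Cov}(Y)$ is invertible, then $\mathbb E[X\mid Y]=\mathbb E[XY^\top]\operatorname{Cov}(Y)^{-1}Y$.
- Under $\mathcal N(\mu,\Lambda^{-1})$, coordinate $j$ given the others is Gaussian with variance $1/\Lambda_{jj}$.
- If $Z\sim\mathcal N(0,1)$, then $\mathbb E|Z|=\sqrt{2/\pi}$.

For $\|\beta\|=b$, the law $P_\beta$ is the centered Gaussian law determined by

$$
\operatorname{Cov}(X)=I,\qquad \mathbb E[yX]=\beta,\qquad \mathbb E[y^2]=\tau^2. \tag{1}
$$

## 2 Warm-up: Two-Point Bounds and Gaussian Translations

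We first turn a coupling into a lower bound.

**Lemma 2.1.** *Let $\gamma\in(0,1)$. Suppose $P_\beta$ and $P_{\beta'}$ have a coupling with $y=y'$ and $\mathbb P[X_j\ne X_j']\le(1-\gamma)\eta$ for all $j$. Then, for any estimator, one of the two regressors has a deterministic $\eta$-adversary that erases no labels and forces error at least $\|\beta-\beta'\|/2$ with probability at least $\frac12-\frac d2e^{-\gamma^2\eta n/2}$.*

*Proof.* Form two tables from $n$ independent draws of the coupling. Let $K_j$ be the number of disagreements in column $j$. It is binomial, so $\mathbb E[(1-\gamma)^{-K_j}]\le(1+\gamma\eta)^n\le e^{\gamma\eta n}$. By Markov's inequality,

$$
\mathbb P[K_j>\eta n]\le\big((1-\gamma)e^{\gamma}\big)^{\eta n}\le e^{-\gamma^2\eta n/2}.
$$

Hence the event $\mathcal E$ that every $K_j$ is at most $\eta n$ has probability at least $1-de^{-\gamma^2\eta n/2}$.

Given either table, the adversary samples the other from its conditional law. It erases the disagreeing entries if $\mathcal E$ holds, and erases nothing otherwise. On $\mathcal E$ the two erased tables coincide. The estimator, run with the same coins, then returns the same vector on both, and this vector is at distance at least $\|\beta-\beta'\|/2$ from $\beta$ or from $\beta'$.

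The two error probabilities therefore sum to at least $\mathbb P[\mathcal E]$, so one of them is at least $\mathbb P[\mathcal E]/2$. Finally, fix the adversary's random seed at a value that does at least as well as the average. ∎

Next we couple a Gaussian with a translate of itself. The one-dimensional step is the reflection-maximal coupling [BEZ20, JOA20].

**Lemma 2.2.** *Let $X\sim\mathcal N(\mu,\Lambda^{-1})$ in $\mathbb R^m$ and let $h\in\mathbb R^m$. There is a coupling of $X$ with $X'\sim\mathcal N(\mu+h,\Lambda^{-1})$ such that*

$$
\mathbb P[X_j\ne X_j']\le|h_j|\sqrt{\Lambda_{jj}/(2\pi)}\qquad\text{for all }j.
$$

*Proof.* First let $Z\sim\mathcal N(0,1)$ and $t\in\mathbb R$. Keep $Z$ with probability $\min(1,\varphi(Z-t)/\varphi(Z))$, and otherwise replace it by $t-Z$. The kept mass has density $\min(\varphi(z),\varphi(z-t))$, and the reflected mass lands with density $(\varphi(z-t)-\varphi(z))_+$. So the result has law $\mathcal N(t,1)$. The probability of a change is

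$$
\int(\varphi(z-t)-\varphi(z))_+\,dz=\mathbb P\big[|Z|\le|t|/2\big]\le|t|/\sqrt{2\pi}.
$$

Now start from $X$ and visit $j=1,\dots,m$ in turn. Conditionally on the current values of the other coordinates, standardize coordinate $j$, apply this step with $t=h_j\sqrt{\Lambda_{jj}}$, and undo the standardization. The effect on the law of the vector is that of adding $h_j$ to coordinate $j$. In particular, the vector remains Gaussian with covariance $\Lambda^{-1}$. Its final mean is $\mu+h$, and coordinate $j$ can change only at step $j$. ∎

This construction is measurable in $(\mu,h)$, so it can be applied conditionally on another random variable.

## 3 Core Coupling: Rotating the Label

**Lemma 3.1 (Rotation).** *Let $A\in\mathbb R^{m\times2}$ have rows $a_j^\top$, and suppose that $\Gamma:=\tau^2I_2-A^\top A$ is positive definite. For a unit vector $u\in\mathbb R^2$, let $Q_u$ be the centered Gaussian law on $\mathbb R^m\times\mathbb R$ given by (1) with $\beta=Au$. For any unit vectors $u,u'$, the laws $Q_u$ and $Q_{u'}$ have a coupling with $y=y'$ and*

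$$
\mathbb P[X_j\ne X_j']\le\frac{\|u-u'\|\,\|a_j\|}{\pi\tau}\sqrt{1+a_j^\top\Gamma^{-1}a_j}\qquad\text{for all }j.
$$

*Proof.* Take independent $X\sim\mathcal N(0,I_m)$ and $\zeta\sim\mathcal N(0,\Gamma)$, and put $Y=A^\top X+\zeta$. Then $Y\sim\mathcal N(0,\tau^2I_2)$ and $\mathbb E[XY^\top]=A$. Thus $(X,v^\top Y)\sim Q_v$ for every unit vector $v$. Moreover,

$$
X\mid Y\ \sim\ \mathcal N(AY/\tau^2,\ \Lambda^{-1}),\qquad\Lambda=I_m+A\Gamma^{-1}A^\top.
$$

The matrix $\Lambda$ is read off from the joint density at $(x,z)$, which is proportional to $\exp\big(-\frac12\|x\|^2-\frac12\|\Gamma^{-1/2}(z-A^\top x)\|^2\big)$.

Let $R$ be the rotation of the plane that takes $u$ to $u'$, and put $Y'=RY$. Conditionally on $Y$, apply Lemma 2.2 to $X$ with

$$
h=A(Y'-Y)/\tau^2.
$$

The resulting $X'$ satisfies $X'\mid Y'\sim\mathcal N(AY'/\tau^2,\Lambda^{-1})$. Since $Y'$ has the same law as $Y$, the pair $(X',Y')$ has the same law as $(X,Y)$. Therefore

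$$
(X,\ u^\top Y)\sim Q_u,\qquad(X',\ u'^\top Y')\sim Q_{u'}.
$$

The two labels are equal because $R$ preserves inner products.

A planar rotation moves all unit vectors by the same distance, so $Y'-Y\sim\mathcal N(0,\|u-u'\|^2\tau^2I_2)$. Hence

$$
\mathbb E|h_j|=\sqrt{2/\pi}\;\|u-u'\|\,\|a_j\|/\tau.
$$

Averaging the bound of Lemma 2.2 over $Y$, with $\Lambda_{jj}=1+a_j^\top\Gamma^{-1}a_j$, gives the claim. ∎

To spread the disagreements over all coordinates, we use rows of equal length in equally spaced directions. This is the planar harmonic frame (see, e.g., [GKK01]).

*Proof of Theorem 1.4.* Let $A\in\mathbb R^{d\times2}$ have rows

$$
a_j^\top=b\sqrt{2/d}\,\big(\cos(\pi j/d),\ \sin(\pi j/d)\big),\qquad j\in[d].
$$

For a unit vector $v$ at angle $\theta$, we have $(a_j^\top v)^2=\frac{b^2}d\big(1+\cos(2\pi j/d-2\theta)\big)$. These cosines sum to zero because $d\ge2$, so $A^\top A=b^2I_2$. Choose unit vectors $u,u'$ at distance $\delta/b$. Then $\beta=Au$ and $\beta'=Au'$ have norm $b$ and are at distance $\delta$.

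Let $S\subseteq[d]$ be a set of covariates to give up, and remove the corresponding rows from $A$. For the remaining matrix,

$$
\Gamma=\sigma^2I_2+\sum_{k\in S}a_ka_k^\top.
$$

By (1), the laws $Q_u$ and $Q_{u'}$ are the marginals of $P_\beta$ and $P_{\beta'}$ on the label and the covariates outside $S$. If $\Gamma\succeq\lambda I_2$ for some $\lambda>0$, couple these marginals by Lemma 3.1. Then, on each side, draw the covariates in $S$ from their conditional law given the other covariates and the label. This couples $P_\beta$ and $P_{\beta'}$ with $y=y'$ and

$$
\mathbb P[X_j\ne X_j']\le\frac{\sqrt2}\pi\cdot\frac\delta{\tau\sqrt d}\cdot\sqrt{1+\frac{2b^2}{d\lambda}}\qquad\text{for }j\notin S. \tag{2}
$$

(When $S=[d]$, coupling the marginals just means setting $y=y'$.)

*If $\delta\le2\sigma$,* take $S=\emptyset$ and $\lambda=\sigma^2>0$. Since $\sqrt{1+x}\le1+\sqrt x$ and $b\le\tau$, the right side of (2) is at most

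$$
\frac{\sqrt2}\pi\cdot\frac\delta{\tau\sqrt d}+\frac2\pi\cdot\frac\delta{d\sigma}\le p(\delta).
$$

*If $\delta>2\sigma$,* take $S=\{k,\,k+\lfloor d/2\rfloor\}$, with indices modulo $d$. The lines spanned by these two rows meet at the angle $\alpha=\pi\lfloor d/2\rfloor/d\in[\pi/3,\pi/2]$. The sum of their outer products has eigenvalues $\frac{2b^2}d(1\pm\cos\alpha)$, so we may take $\lambda=b^2/d$. Average the resulting couplings over a uniform $k\in[d]$. Each $j$ lies in $S$ with probability $2/d$, so (2) gives

$$
\mathbb P[X_j\ne X_j']\le\frac{\sqrt6}\pi\cdot\frac\delta{\tau\sqrt d}+\frac2d\le p(\delta).\qquad∎
$$

## 4 Proof of Parts (a)–(d) of Theorem 1.3

In each part, let $\delta$ be twice the claimed error. The hypothesis of that part gives $\delta\le2b$. If $\delta=0$, the part is trivial. Otherwise we bound $p(\delta)$ using $\tau\ge\max(b,\sigma)$.

**(a)** For $\delta=\frac14\min(b,\eta\sqrt d\,\sigma)$,

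$$
p(\delta)\le\frac\delta{\sigma\sqrt d}+\frac\delta{d\sigma}\le\frac\eta2.
$$

**(b)** For $\delta=2b$,

$$
p(\delta)\le\frac2{\sqrt d}+\frac2d\le\frac{2+\sqrt2}{\sqrt d}\le\frac\eta2.
$$

**(c)** For $\delta=\frac c6\eta\sqrt d\,b$, since $\frac2{2+c}\le1-\frac c3$,

$$
p(\delta)\le\frac{c\eta}6+\frac2d\le\frac{c\eta}6+\frac{2\eta}{2+c}\le\Big(1-\frac c6\Big)\eta.
$$

**(d)** For $\delta=\frac14\min(\eta d\sigma,\eta\sqrt d\,b)$,

$$
p(\delta)\le\frac\delta{b\sqrt d}+\frac\delta{d\sigma}\le\frac\eta2.
$$

Take the largest $\delta$ among the parts whose hypotheses hold. Apply Theorem 1.4 and then Lemma 2.1, with $\gamma=c/6$, or with $\gamma=1/2$ if part (c) is omitted. This proves Theorem 1.3. ∎

## Appendix A: Details Deferred from Section 1

### A.1 Why $d\ge2$ Is Necessary

When $d=1$, parts (b) and (c) would require $\eta>1$. For (a) and (d), take $b=\sigma=1$ and $\eta=0.1$, so the estimator knows that $\beta=\pm1$. The sign of $Xy$ equals $\beta$ with probability $3/4$, and at most $0.2n$ samples contain an erasure. With probability tending to one, the complete samples therefore include at least $0.55n-o(n)$ correct signs and at most $0.25n+o(n)$ wrong ones. A majority vote then recovers $\beta$ exactly, contradicting (a) and (d) for any positive constants.

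### A.2 Extending Part (c)

For small $\delta$, a different matrix in Lemma 3.1 lets us give up only one covariate.

**Proposition A.1.** *If $0<\delta\le b/(2\sqrt d)$, then Theorem 1.4 also holds with $p(\delta)$ replaced by $\frac1d+\frac{2\delta}{b\sqrt d}$.*

*Proof.* We can rescale both labels and add the same noise to them, so assume $b=\tau=1$ and $\sigma=0$. Choose a unit vector $w\in\mathbb R^d$ with $\sum_jw_j=0$ and all $w_j^2\le2/d$. For instance, normalize a vector with $\lfloor d/2\rfloor$ entries equal to each of $\pm1$ and any remaining entry zero. Set

$$
s=\frac{3\delta^2}{4(1-\delta^2)}\le\frac1{4d},\qquad a_j^\top=\Big(\sqrt{\tfrac{1+s}d},\ \tfrac{w_j}2\Big),\qquad u,u'=\big(\sqrt{1-\delta^2},\ \pm\delta\big)^\top.
$$

Then $A^\top A=\operatorname{diag}(1+s,\frac14)$, so $Au$ and $Au'$ are unit vectors at distance $\delta$.

Remove row $k$. Using $(f+g)^2\ge f^2/2-g^2$, the resulting $\Gamma$ satisfies

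$$
x^\top\Gamma x=-sx_1^2+\tfrac34x_2^2+(a_k^\top x)^2\ge\frac{x_1^2}{4d}+\frac{x_2^2}2\qquad\text{for all }x\in\mathbb R^2.
$$

Since $s\le1/8$, we get $1+a_j^\top\Gamma^{-1}a_j\le1+4(1+s)+w_j^2/2\le6$ and $\|a_j\|^2\le13/(8d)$. For $j\ne k$, Lemma 3.1 bounds the disagreement probability by $\frac{2\delta}\pi\sqrt{39/(4d)}\le2\delta/\sqrt d$. Fill in covariate $k$ as in Section 3, and average over a uniform $k$. ∎

For $(1+c)/d\le\eta\le3/d$, take $\delta=cb/(4\sqrt d)$. The disagreement probability is at most $(1+c/2)/d\le(1-c/4)\eta$, so Lemma 2.1 gives error at least $cb/(8\sqrt d)\ge\frac c{24}\eta\sqrt d\,b$. Thus part (c) holds throughout $(1+c)/d\le\eta\le7/\sqrt d$, with $24$ in place of $12$.

This range is nearly the largest possible. If $\sigma=0$ and $\eta<1/(d+1)$, then for large $n$ at least $d$ samples are complete, and almost surely they determine $\beta$.

### A.3 Related Work

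**Comparison with [DDKLP26].** That paper contains the only earlier proof of Theorem 1.3 that we know of. It conditions on the scalar label and proceeds as follows.

- Part (a) uses the hybrid argument directly.
- Part (b) uses a further coupling of Gaussian vectors with prescribed sums.
- Part (c) splits the coordinates into halves, couples the sums of the halves, and applies the prescribed-sum coupling twice.
- Part (d) couples the two sums successively and branches according to which of them agree.

A permutation argument then converts the total number of disagreements into a bound for each coordinate.

Conditioning on a two-dimensional label removes the halves, the couplings of sums and the branching on their agreement. Lemma 3.1 bounds each coordinate directly, and odd $d$ needs no separate treatment.

**Other models of missingness.** The works [VPHK26, CKK26] prove lower bounds for regression under realizable contamination, where only a fraction of the samples is masked in a data-dependent way. Those results concern a different adversary from the one in Definition 1.2.
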